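# Online Consolidation of Virtual Machines with Gaussian Demands under Bandwidth Limits at Every Level of a Network

Claude

*Autonomous unpublished manuscript*

***Abstract*—The traffic of a virtual machine (VM) crosses a server adapter, a rack switch and further devices above them, and each has its own bandwidth limit. Stochastic Bin Packing enforces only one of these limits. We study online placement of VMs with jointly Gaussian, nonnegatively correlated demands in an arbitrary capacitated tree, with a bound on the overflow probability of every device. When each VM alone fits on every device, we give a deterministic algorithm that places every feasible sequence once the capacities are multiplied by an absolute constant. A variant meets the original constraints exactly, using a constant times the optimal number of copies of the tree. The constants do not depend on the tree, the covariances or the overflow probability. Without the fit assumption, we prove that for independent demands the optimal competitive ratio for the capacity multiplier, over all trees with $m$ servers, is $\Theta(\log\log m)$. For nonnegatively correlated demands and depth $h$ we obtain $O(h\log\log m)$, which is tight for every fixed $h\ge3$.**

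## I. Introduction

Wang, Meng and Zhang [1] model the bandwidth demand of a VM by a Gaussian random variable. They pack VMs online so that each bin overflows with probability at most $\alpha$, and they obtain the asymptotic ratio $(1+\epsilon)(\sqrt2+1)$. Their motivation is broader than this model. They observe that adapters and switches impose limits at several levels, and they call for consolidation methods that respect the limits of these various devices. Their bin may be a server or a rack, but not both at once. Their demands are also independent, whereas VMs that serve the same users tend to be busy together.

The levels cannot simply be treated one after another. Losing a constant factor at each level gives a bound exponential in the depth. Moreover, a device of capacity $c$ can carry mean of order $c$ but variance of order $c^2$. Hence the location of the bottleneck depends on the traffic, which is not known in advance. For independent demands one can treat mean and variance as two linear resources and use the exponential potential of online routing [4]. On a tree with $m$ servers this gives the ratio $O(\log m)$, the best bound we can derive from earlier work.

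In this work we impose all the limits together. The *congestion* of a placement is the factor by which the capacities must be multiplied for every device to overflow with probability at most $\alpha$. For jointly Gaussian demands with nonnegative covariances, we prove the following.

1. Suppose each VM alone fits on every device. Then every feasible list can be placed online with constant congestion, on every tree (Theorem 1). If copies of the tree can be opened like bins, then $O(1)$ times the optimal number of copies suffices, with no constraint relaxed (Theorem 2).
2. Without the fit assumption, there is an $O(\log\log m)$-competitive algorithm for congestion when demands are independent, at any depth. With correlations and depth $h$, the ratio is $O(h\log\log m)$ (Theorem 3).
3. Without the fit assumption, every randomized algorithm has ratio $\Omega(\log\log m)$, already for independent demands and depth three (Theorem 5).

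Under the fit assumption, we also place every feasible list with congestion $O(\log^2h)$ in multi-path networks with one gateway and at most $h$ devices per path (Theorem 4). If negative covariances are allowed, deterministic algorithms can be forced to congestion $\Omega(\sqrt m)$ (Proposition 1). Our constants are large and have not been optimized.

Section II reviews earlier work and Section III sets up the problem. Sections IV and V treat VMs that fit everywhere, first at a single scale and then in general. Sections VI and VII extend the results to arbitrary VMs and to multi-path networks. Section VIII proves the lower bounds, and Section IX concludes.

## II. Related Work

### A. Virtual Machine Consolidation

Breitgand and Epstein [2] improved the online ratio of [1] to $2+\epsilon$. Cohen et al. [3] proved constant ratios for a wider family of chance constraints. These guarantees concern a single level and uncorrelated demands. Wang et al. [9] give a heuristic for balancing overload risk on one level of heterogeneous servers. Correlated demands have been treated by heuristics [7] and by integer programming [8].

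The closest model to ours is that of Yu and Shen [5], who allocate virtual clusters with a probabilistic guarantee on each link. Dutta et al. [6] embed a request with deterministic demands in a tree. Both works include traffic between VMs, which we do not model. We know of no earlier competitive analysis of chance constraints at all levels of a tree.

### B. Bin Packing and Load Balancing

Stochastic Bin Packing originates with Kleinberg, Rabani and Tardos [10]. Li and Yuan [11] treat general independent distributions with relaxed constraints. For online scheduling of $d$-dimensional vectors on related machines, Im et al. [12] prove the ratio $\Theta(\log d/\log\log d)$ when speeds agree across dimensions, and $\Theta(\log d+\log m)$ otherwise. Kesselheim et al. [13] obtain polylogarithmic ratios when machine loads are symmetric norms.

Several of our tools are borrowed.

- The function $E_L$ below is a $K$-functional in the sense of interpolation theory. Our choice of scales follows the proof of the $K$-divisibility theorem of Brudnyi and Krugljak [14], and it resembles machine smoothing [12].
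- The potentials in Lemmas 3 and 6 follow [15] and [4].
- Greedy signing and dyadic intervals are standard in online discrepancy; see [16], [17].
- Lemma 7 is a fractional relative of Rado's theorem [18].
- Theorem 5 uses the halving adversary of [19].

## III. Problem Formulation

### A. Stochastic Packing on a Tree

The network is a rooted tree $T$, known in advance. Its nodes are *devices* and its $m$ leaves are *servers*. Device $u$ has capacity $c_u>0$. The depth $h$ is the largest number of devices on a path from the root to a server. A device counts as lying beneath itself. A forest is treated as a tree by adding a root of very large capacity.

A list $L$ of VMs arrives online. The demands $X_i$ are jointly Gaussian, none is identically zero, and their means $\mu_i$ are nonnegative. Except in Proposition 1, we assume $\operatorname{Cov}(X_i,X_j)\ge0$. An arriving VM reveals its mean, its variance $\sigma_i^2$ and its covariances with earlier VMs. It must then be assigned permanently to a server, and its traffic loads every device on the path to that server. We write $S_u$ for the set of VMs beneath $u$.

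Fix $\alpha\in(0,1/2)$ and let $\beta=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard normal distribution function. Let $\mu(S)$ and $\sigma(S)$ be the mean and standard deviation of $\sum_{i\in S}X_i$. This sum exceeds $c$ with probability at most $\alpha$ exactly when
$$q(S):=\mu(S)+\beta\sigma(S)\le c.$$
The congestion of a placement is therefore $\max_u q(S_u)/c_u$, and $OPT$ denotes its offline minimum. A placement is *feasible* if its congestion is at most 1, and a list is feasible if it has such a placement.

The *fit assumption* says that every VM alone fits on every device. After a choice of units it reads
$$q(\{i\})\le1\le c_u\qquad\text{for all }i,u. \tag{1}$$
If servers are identical and no switch is smaller than a server, this is the standing assumption of [1].

### B. Demands as Vectors

Associate with VM $i$ the vector $w_i=(\mu_i,\beta(X_i-\mu_i))$ in the Hilbert space $\mathbb R\oplus L^2$. Then
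$$\langle w_i,w_j\rangle=\mu_i\mu_j+\beta^2\operatorname{Cov}(X_i,X_j)\ge0.$$
Our algorithms use only these inner products. Define
$$s_i=\|w_i\|,\qquad w(S)=\sum_{i\in S}w_i,\qquad N(S)=\|w(S)\|,\qquad Q(S)=\sum_{i\in S}s_i^2.$$
We have $N(S)\le q(S)\le\sqrt2N(S)$. Both $N$ and $q$ are monotone and subadditive. The function $N^2$ is superadditive on disjoint sets, and in particular $Q(S)\le N(S)^2$.

### C. Equivalent Sizes Vary from Device to Device

In [1], the equivalent size of a VM depends on the other VMs in its bin. In a tree it depends on the device as well.

**Example 1.** Rack 1 has one server of capacity $n^2$, and rack 2 has $n^3$ servers of capacity 1. The switches impose no limit. Of VMs with constant demand 1, the racks hold $n^2$ and $n^3$ respectively. Of independent VMs with mean 0 and $\beta\sigma_i=1$, they hold $n^4$ and $n^3$. Either rack can thus be $n$ times larger than the other.

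We therefore describe the network and the list by functions of a scale $\lambda>0$, which plays the role of a variance-to-mean ratio. A *cut* is a set of devices meeting every path from the root to a server. Put
$$\kappa_\lambda(u)=\min(\lambda c_u,c_u^2),\qquad \varphi(\lambda)=\min_{\text{cuts }Z}\sum_{u\in Z}\kappa_\lambda(u),$$
$$E_L(\lambda)=\min_{P\subseteq L}\big(\lambda N(P)+Q(L\setminus P)\big).$$
The function $\varphi$ is continuous, nondecreasing and eventually constant, and $\varphi(\lambda)/\lambda$ is nonincreasing.

A *flow* $F$ assigns nonnegative amounts to servers. We write $F(u)$ for the amount beneath $u$ and $|F|$ for the total. By the max-flow min-cut theorem, $\varphi(\lambda)$ is the largest total of a flow with $F(u)\le\kappa_\lambda(u)$ for all $u$.

**Lemma 1.** *Every feasible list satisfies the cut condition*
$$E_L(\lambda)\le\varphi(\lambda)\qquad\text{for all }\lambda>0. \tag{2}$$

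*Proof:* Take a feasible placement and a minimum cut $Z$. Let $P$ be the union of the sets $S_u$ with $u\in Z$ and $c_u\ge\lambda$. Then $N(P)$ is at most the sum of these capacities. Every other VM lies in some $S_u$ with $u\in Z$ and $c_u<\lambda$, and $Q(S_u)\le c_u^2$. ∎

Condition (2) passes to sublists. If all capacities are at least 1, then $\varphi(\lambda)=\lambda\varphi(1)$ for $\lambda\le1$. Taking $\lambda$ very small and very large in (2) then gives
$$N(L)\le\varphi(1),\qquad Q(L)\le\varphi(\infty). \tag{3}$$
In the other direction, $E_L(\lambda)\le\min(\lambda N(L),Q(L))$ gives the following.

**Observation 1.** *If all capacities are at least 1 and $\max(N(L),Q(L))\le\varphi(1)$, then (2) holds.*

## IV. A Special Case: One Scale

We first suppose that a single flow suits the whole list. The task is then to spread indivisible, correlated VMs along this flow, with an error that does not grow with the depth.

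Algorithm 1 does this without looking at the tree. It gives each VM an *address* in $[0,1)$. Intervals are half-open, and a dyadic interval of level $j$ has length $2^{-j}$.

> **Algorithm 1** Spreading
>
> Initial: a vector $D_J=0$ for each dyadic interval $J$.
>
> 1. When VM $i$ arrives, set $z_i=(w_i,s_i^2)$. Let $d\ge0$ be the least integer with $2^d\ge\max(N,Q)$, where $N$ and $Q$ refer to all VMs so far, including $i$.
> 2. Start at $J=[0,1)$ and repeat $d$ times: choose $\varepsilon=\pm1$ with $\varepsilon\langle D_J,z_i\rangle\le0$, add $\varepsilon z_i$ to $D_J$, and move to the left or right half of $J$ according to $\varepsilon$.
> 3. The address of $i$ is the midpoint of the final interval.

**Lemma 2.** *Suppose $s_i\le1$ for all $i$, and write $N=N(L)$, $Q=Q(L)$. Algorithm 1 uses at most $1+4\max(N,Q)$ addresses. The set $S$ of VMs with addresses in an interval of length $p\in(0,1]$ satisfies*
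$$N(S)\le4pN+10\sqrt{pQ}+19.$$

*Proof:* With $d$ at its final value, at most $2^{d+1}-1$ addresses are available. This proves the first claim.

Let $U$ be the set of VMs that moved from $J$ into one of its halves. The choice of signs gives $\|D_J\|^2\le\sum_{i\in U}\|z_i\|^2\le2Q(U)$. The set $U'$ entering either half satisfies $\sum_{U'}z_i=\frac12(\sum_Uz_i\pm D_J)$. Hence
$$N(U')\le\tfrac12N(U)+\sqrt{Q(U)/2},\qquad Q(U')\le\tfrac12Q(U)+\sqrt{Q(U)/2}.$$
Let $N_j$ and $R_j$ be the largest values of $N(V)$ and $\sqrt{Q(V)}$, where $V$ is the set of VMs that visited one interval of level $j$. Then $R_{j+1}\le R_j/\sqrt2+1/2$ and $N_{j+1}\le N_j/2+R_j/\sqrt2$. By induction,
$$R_j\le\sqrt{2^{-j}Q}+1.75,\qquad N_j\le2^{-j}N+3.5\sqrt{2^{-j}Q}+2.5. \tag{4}$$

Consider the VMs whose address is the midpoint of a given interval of level $d$. When the last of them arrived, $N$ and $Q$ were at most $2^d$. Applying (4) at that time shows that their sum has norm at most 7.

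A VM with address in an interval $J$ of level $j$ either visited $J$ or stopped before level $j$. In the second case its address is a multiple of $2^{-j}$, so it is the left endpoint of $J$. The VMs with addresses in $J$ therefore have norm at most $N_j+7$.

Finally, choose $j$ with $p\le2^{-j}<2p$. Two intervals of level $j$ cover the given interval, and (4) gives the bound. ∎

Now let $F$ be an integral flow, viewed as $|F|$ *tokens* on the servers. List the tokens in depth-first order and give them consecutive subintervals of $[0,1)$ of equal length. Send each VM to the token whose subinterval contains its address.

The tokens beneath $u$ form an interval of length $F(u)/|F|$. So if $N(L)\le a|F|/\lambda$ and $Q(L)\le b|F|$, Lemma 2 gives
$$N(S_u)\le4a\,\frac{F(u)}{\lambda}+(10\sqrt b+19)\sqrt{F(u)}. \tag{5}$$
Here we used that either $F(u)\ge1$ or $S_u$ is empty. If $F\le\kappa_\lambda$ and $a,b$ are constants, the right side is $O(c_u)$.

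## V. Generic Trees

By Example 1, no single flow suits every list. We prepare several flows that can be used together, and we divide the VMs among them online. Throughout this section we assume (1).

### A. Constant Congestion

Set $\lambda_0=1$, and write $B_k=\varphi(\lambda_k)$ and $A_k=B_k/\lambda_k$. If $\varphi(\infty)<36B_k$, stop and put $r=k$. Otherwise let $\lambda_{k+1}$ be the least scale for which
$$B_{k+1}\ge36B_k\quad\text{and}\quad A_{k+1}\le A_k/6. \tag{6}$$
By continuity, one of these inequalities is an equality.

An *$(A,B)$-filter* receives VMs online and either passes or keeps each one. If $P$ is the set passed so far, it passes $i$ when
$$\frac{N(P\cup\{i\})^2-N(P)^2}{A^2}\le\frac{s_i^2}{B}.$$

> **Algorithm 2** Placement on a tree
>
> Initial: the scales $\lambda_0,\dots,\lambda_r$ and the flows $F'_k$ of Lemma 5. For $k<r$, filter $k$ has parameters $(6A_{k+1},36B_k)$.
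>
> 1. If all VMs so far, including the new one, have $Q\le A_0$, put the new VM in class 0.
> 2. Otherwise offer it to filters $0,1,\dots,r-1$ in turn, stopping at the first that keeps it. Its class is the index of that filter, or $r$ if all pass it.
> 3. Place class $k$ on the tokens of $F'_k$, using a separate copy of Algorithm 1.

**Lemma 3.** *Suppose the input of an $(A,B)$-filter has a partition $P^*,R^*$ with $N(P^*)\le A$ and $Q(R^*)\le B$. Then the passed set $P$ and the kept set $R$ satisfy $N(P)\le3A$ and $Q(R)\le3B$.*

*Proof:* Let $x=N(P)/A$ and $y=Q(R)/B$. Each decision makes the smaller of the two possible increases in $x^2+y$. For $i\in P^*$, the increase is at most $(2\langle w(P),w_i\rangle+s_i^2)/A^2$. We may take $P$ to be the final set here, because inner products are nonnegative. These bounds sum to at most $2x+1$. The increases for $i\in R^*$ sum to at most 1. Thus $(x-1)^2+y\le3$. ∎

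**Lemma 4.** *If (2) holds, the classes $L_0,\dots,L_r$ satisfy*
$$N(L_k)\le18A_k,\qquad Q(L_k)\le109B_k. \tag{7}$$

*Proof:* Let $k<r$. Apply (2) at $\lambda_{k+1}$ if $B_{k+1}=36B_k$, and at $\lambda_k$ if $A_{k+1}=A_k/6$. In either case $L$ has a partition with $N(P^*)\le6A_{k+1}$ and $Q(R^*)\le36B_k$, and so does every sublist.

By Lemma 3, filter $k$ passes a set with $N\le18A_{k+1}$ and keeps a set with $Q\le108B_k$. Step 1 adds at most $A_0=B_0$ to $Q(L_0)$. The remaining bounds, on $N(L_0)$ and $Q(L_r)$, follow from (3). ∎

In view of (5), the flows must share each device in two senses at once.

**Lemma 5.** *There are integral flows $F'_0,\dots,F'_r$ with $|F'_k|\ge B_k/4$ such that, for every $u$,*
$$\sum_k\sqrt{F'_k(u)}\le2c_u,\qquad\sum_k\frac{F'_k(u)}{\lambda_k}\le2c_u. \tag{8}$$

*Proof:* Let $F_k$ be an integral maximum flow for the capacities $\lfloor\kappa_{\lambda_k}(u)\rfloor$. Since $\kappa_{\lambda_k}\ge1$, we have $B_k/2\le|F_k|\le B_k$. Call $u$ *blocked for $k$* if
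$$\sum_{j<k}\sqrt{F_j(u)}>c_u\qquad\text{or}\qquad\sum_{j>k}F_j(u)/\lambda_j>c_u.$$
Obtain $F'_k$ by deleting the tokens of $F_k$ beneath devices blocked for $k$.

Let $Z$ be the set of topmost devices satisfying the first condition. Their subtrees are disjoint, so $\sum_{u\in Z}F_j(u)\le B_j$. Minkowski's inequality and (6) give
$$\sum_{u\in Z}F_k(u)\le\sum_{u\in Z}c_u^2\le\sum_{u\in Z}\Big(\sum_{j<k}\sqrt{F_j(u)}\Big)^2\le\Big(\sum_{j<k}\sqrt{B_j}\Big)^2\le\frac{B_k}{25}.$$
For the set $Z'$ of topmost devices satisfying the second condition,
$$\sum_{u\in Z'}F_k(u)\le\lambda_k\sum_{u\in Z'}c_u\le\lambda_k\sum_{j>k}A_j\le\frac{B_k}{5}.$$
Hence at least $B_k/4$ tokens remain.

Fix $u$ and let $k$ be the largest index with $F'_k(u)>0$. Then $u$ is not blocked for $k$, and $\sqrt{F_k(u)}\le c_u$. This gives the first inequality in (8). The smallest such index gives the second. ∎

**Theorem 1.** *Assume nonnegative covariances and (1). On every tree, Algorithm 2 places every list satisfying (2), and hence every feasible list, with congestion at most $C=1460$. It uses $O(1+N(L)+Q(L))$ servers.*

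*Proof:* By (7) and $|F'_k|\ge B_k/4$, inequality (5) applies to class $k$ with $a=72$ and $b=436$. Summing over the classes and using (8),
$$N(S_u)\le\sum_k\Big(288\,\frac{F'_k(u)}{\lambda_k}+228\sqrt{F'_k(u)}\Big)\le1032c_u.$$
Thus $q(S_u)\le1032\sqrt2\,c_u\le Cc_u$.

If $Q(L)\le A_0$, only class 0 is used, and Lemma 2 bounds the number of servers. Suppose $Q(L)>A_0$. For $k<r$ we have $\varphi(\lambda_k)<\varphi(\infty)$, so a minimum cut at $\lambda_k$ contains a device with $c_u>\lambda_k$. Hence $A_k\ge1$ for $k<r$, and $r\le\sum_kA_k\le1.2A_0$. By Lemma 2 and (7), the number of servers is at most
$$\sum_k\big(1+4N(L_k)+4Q(L_k)\big)=O(1+A_0+Q(L))=O(1+Q(L)).\qquad∎$$

If all servers have capacity 1, a feasible placement of a nonempty list needs at least $\max(1,N(L),Q(L))$ servers. The server count is then within a constant factor of optimal.

Lemma 1 and Theorem 1 also form an approximate max-flow min-cut theorem for statistical multiplexing. Under (1), the cut condition is necessary for feasibility and sufficient for constant congestion.

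### B. Meeting the Constraints Exactly

Suppose now that an unlimited supply of *pods* is available, each a copy of $T$. We seek a feasible placement in the fewest pods. If $T$ is a single server and demands are independent, this is the problem of [1].

**Theorem 2.** *Assume nonnegative covariances and (1). There is a deterministic online algorithm that maintains a feasible placement in $O(M^*)$ pods, where $M^*$ is the offline minimum. If all servers have capacity 1, it also uses at most a constant times the minimum number of servers. Both constants are absolute.*

*Proof:* Call a device *small* if $c_u<C$. Form a tree $T'$ by deleting all strict descendants of small devices. Give the remaining small devices, which are now leaves, capacity 1. Give every other device capacity $c_u/C$. Each cut of $T'$ is a cut of $T$, so the cut function of $T'$ satisfies $\varphi'\ge\varphi/C^2$.

We work in phases $M=1,2,4,\dots$. Phase $M$ runs Algorithm 2 on $M$ fresh copies of $T'$, whose cut function is $M\varphi'$. It ends when the next VM would violate (7), and that VM begins the next phase. By Observation 1 and Lemma 4, a single VM never violates (7). The proof of Theorem 1 used the cut condition only through (7), so its conclusions hold in every phase.

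Lemma 1 gives $E_L\le M^*\varphi\le C^2M^*\varphi'$. By Lemma 4, a phase with $M\ge C^2M^*$ never ends. We therefore open at most $4C^2M^*$ copies of $T'$.

A small leaf of $T'$ receives a set with $N\le1032\le C/\sqrt2$. Divide this set online by First Fit into groups with $q\le1$. The union of any two groups has $q>1$, hence $N^2>1/2$. Superadditivity shows that there are at most $2C^2$ groups.

Represent each copy of $T'$ by $2C^2$ real pods. Send the $j$th group of a small leaf to a fixed server beneath that device in the $j$th pod. Send the VMs of any other leaf to the corresponding server of the first pod. A device beneath a small leaf then carries at most one group, so its load is at most $1\le c_u$. Any other device carries a subset of a set with $q\le C\cdot c_u/C$. The placement is feasible and uses at most $8C^4M^*$ pods.

It remains to count servers. The list $L^M$ of phase $M$ occupies $O(1+N(L^M)+Q(L^M))$ of them, and (7) gives $N(L^M)\le22M\varphi'(1)$. If the phase ended, Observation 1 gives $1\le M\varphi'(1)<\max(N(L),Q(L))$. Over the ended phases, the terms $1+N(L^M)$ are thus dominated by a geometric series, while the terms $Q(L^M)$ sum to at most $Q(L)$. Including the last phase, the total is $O(1+N(L)+Q(L))$. ∎

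## VI. Extension to VMs That Do Not Fit Everywhere

We now drop (1). The usual exponential potential loses the logarithm of the number of devices. We weight the devices so that any set of small weight can be avoided at constant cost. The loss is then only the logarithm of the total weight divided by this threshold.

### A. A Weighted Greedy Rule

Suppose each VM $i$ has a set of allowed paths, on which every capacity is at least $s_i$. A *fractional placement* gives each VM a distribution on its allowed paths. Let $x_{iu}$ be the probability that $i$ uses $u$. The fractional placement has *width* $\gamma\ge1$ if, for all $u$,
$$\Big\|\sum_ix_{iu}w_i\Big\|\le\gamma c_u,\qquad\sum_ix_{iu}s_i^2\le\gamma^2c_u^2. \tag{9}$$

> **Algorithm 3** Weighted greedy placement
>
> Initial: weights $\omega_u\ge0$ with total $W$, a threshold $\delta\in(0,W]$, and $\gamma\ge1$.
>
> 1. Put $\ell_u=N(S_u)/(\gamma c_u)$ and $\Psi=\sum_u\omega_u\cosh(\ell_u/3)$. Close $u$ once $\cosh(\ell_u/3)\ge2W/\delta$.
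> 2. Among the allowed paths without closed devices, give the new VM one that increases $\Psi$ least. If there is none, fail.

Each VM raises $\ell_u$ by at most 1. So on any input, the congestion stays $O(\gamma\log(2W/\delta))$.

**Lemma 6.** *Suppose that for every set $Y$ of devices with $\omega(Y)\le\delta$, the list has a fractional placement of width $\gamma$ avoiding $Y$. Then Algorithm 3 does not fail.*

*Proof:* Scale the capacities so that $\gamma=1$. We show by induction that $\Psi\le2W$. Suppose this holds before VM $n$ arrives. The closed set $Y$ then has weight at most $\delta$, so there is a fractional placement $x$ avoiding it. In particular, VM $n$ can be placed. Since closed devices never reopen, every path that $x$ uses for a VM $i\le n$ was available when $i$ arrived.

Let $S_u$ and $\ell_u$ denote the values after VM $n$ is placed. The function $\psi(y)=\cosh(\sqrt y/3)$ has a power series with nonnegative coefficients, so $\psi'$ is increasing. Adding $i$ to $u$ at its arrival would have raised $\ell_u^2$ by at most $(2\langle w(S_u),w_i\rangle+s_i^2)/c_u^2$, to a value at most $(\ell_u+1)^2$. Compare each greedy choice with the average under $x$ and apply (9):
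$$\Psi-W\le\sum_u\omega_u\,\psi'\big((\ell_u+1)^2\big)(2\ell_u+1)\le\frac13\sum_u\omega_u\sinh\frac{\ell_u+1}{3}\le\frac{e^{1/3}}{3}\Psi\le\frac\Psi2.$$
Hence $\Psi\le2W$. ∎

### B. Reducing the Number of Scales

Assume for now that the list is feasible and $m\ge4$. We simplify the tree in four steps.

1. Replace each capacity by the minimum on its path from the root. Since $q$ is monotone, this changes the congestion of no placement.
2. Choose units so that the largest server has capacity $m$. Discard servers of capacity below 1, and devices left without servers. Moving their VMs to the largest server adds at most $m$ to the load of any device above it. So $OPT\le2$.
3. Lower every capacity above $m^2$ to $m^2$. By subadditivity, these constraints are implied by those of the servers. Then double all capacities and round them up to powers of two. The list is feasible again.
4. Contract each internal device that has the same capacity as its parent.

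These steps cost a factor of at most 4 in congestion. The capacities are now powers of two in $[1,\Delta]$, where $\Delta\le4m^2$ is the root capacity. They do not increase away from the root. The depth has not grown and is $O(\log m)$; we still denote it by $h$. VM $i$ is allowed on all servers of capacity at least $s_i$.

A *type* is a pair $t=(\theta,\lambda)$ of powers of two in $[1,\Delta]$, with $\theta$ at most the largest server capacity. A server is *eligible* for $t$ if its capacity is at least $\theta$. We write $\kappa_t=\kappa_\lambda$. The number of types is $K=O(\log^2m)$. The *size class* of VM $i$ is the least power of two $\theta\ge\max(1,s_i)$.

### C. Independent Demands

We will confine each type to one flow, chosen before the list is known. The tool is the following exchange lemma.

**Lemma 7.** *Give the devices capacities $a_u$. For each $j$ in a finite set, let $z_j$ be a device and $g_j$ a flow supported beneath $z_j$. Assume $g_j(z_j)=a_{z_j}$ and $g_j(u)\le a_u$ for all $u$ beneath $z_j$. Let $d_j\ge0$ satisfy*
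$$\sum_{j:\ z_j\text{ beneath }u}d_j\le a_u\qquad\text{for all }u.$$
*Then there are flows $y_j\le g_j$ with $|y_j|=d_j$ and $\sum_jy_j(u)\le a_u$ for all $u$.*

*Proof:* Treat the indices in order of nonincreasing depth of $z_j$. Choose $y_j\le g_j$ with the largest total, not exceeding $d_j$, that respects the capacities together with the earlier flows.

Suppose $|y_j|<d_j$. By the hypothesis and the order of treatment, neither $z_j$ nor any ancestor of it is saturated. Let $Z$ be the set of topmost saturated devices beneath $z_j$. By maximality, $y_j=g_j$ on every server beneath $z_j$ that is not beneath $Z$. Each $u\in Z$ carries $a_u\ge g_j(u)$. So $z_j$ carries at least $g_j(z_j)=a_{z_j}$, a contradiction. ∎

**Lemma 8.** *There are weights, depending only on the simplified tree, for which every feasible list of independent demands satisfies the hypothesis of Lemma 6 with $\gamma=30$ and $W/\delta\le2K^3h$.*

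*Proof:* *Linearization.* Put $v_i=\beta^2\sigma_i^2$. Give VM $i$ the type $(\theta,\lambda)$, where $\theta$ is its size class and $\lambda$ is $v_i/\mu_i$, clipped to $[1,\Delta]$ and rounded down to a power of two. Its *volume* is $b_i=\max(v_i,\lambda\mu_i)$. Checking the unclipped case and the two clipped cases gives
$$\max\Big(\frac{\mu_i}{c_u},\frac{v_i}{c_u^2}\Big)\le\frac{b_i}{\kappa_\lambda(u)}\le\frac{2\mu_i}{c_u}+\frac{v_i}{c_u^2}. \tag{10}$$
Fix a feasible placement. Let $x_t$ be the flow that gives each server one third of its volume of type $t$. Call $\sum_tx_t(u)/\kappa_t(u)$ the *usage* of $u$. By (10), it is at most 1.

Conversely, take flows on eligible servers with the same totals and usage at most 5. Distribute each VM in proportion to the flow of its type. By (10), $\sum_ix_{iu}\mu_i\le15c_u$ and $\sum_ix_{iu}v_i\le15c_u^2$. Independence gives
$$\Big\|\sum_ix_{iu}w_i\Big\|^2=\Big(\sum_ix_{iu}\mu_i\Big)^2+\sum_ix_{iu}^2v_i.$$
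Also $s_i^2\le c_u\mu_i+v_i$ whenever $x_{iu}>0$. Hence (9) holds with $\gamma=30$, and it suffices to find such flows avoiding $Y$.

*Confinement.* Call $u$ *high* for $t=(\theta,\lambda)$ if $c_u\ge\lambda$, and *low* otherwise. Let $g_t$ be a maximum flow on the eligible servers, with capacity $K\lambda c_u$ at high devices and $c_u^2$ at low devices. Then $g_t(u)\le K\kappa_t(u)$. Let $Z_t$ be the set of topmost devices saturated by $g_t$. Every eligible server is beneath exactly one of them.

We apply Lemma 7 twice, to the pairs $(t,z)$ with $z\in Z_t$.

- For the pairs with $z$ low, take $a_u=c_u^2$, the restriction of $g_t$ beneath $z$, and the demand $x_t(z)$. Every device beneath $z$ is low, so this flow respects $a$.
- For the pairs with $z$ high, take $a_u=c_u$, the restriction of $g_t/(K\lambda)$ beneath $z$, and the demand $x_t(z)/\lambda$. This flow respects $a$ at low devices too, since there $c_u^2/(K\lambda)\le c_u$. Multiply the resulting flows by their $\lambda$.

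The conditions on the demands hold because usage at most 1 implies $\sum_tx_t(u)\le c_u^2$ and $\sum_{t=(\theta,\lambda)}x_t(u)/\lambda\le c_u$. Adding the pieces of each type gives flows $x'_t\le g_t$ with $|x'_t|=|x_t|$. Beneath a high device of $Z_t$, we even have $x'_t\le g_t/K$.

To bound the new usage of a device $u$, divide the types into four groups.

- If $u$ is not strictly beneath $Z_t$, then $x'_t(u)=x_t(u)$. These types contribute at most 1.
- Types for which $u$ is strictly beneath a low device of $Z_t$ contribute at most 1, by the first application.
- Types for which $u$ is high and strictly beneath $Z_t$ contribute at most 1, by the second application.
- For each remaining type, $u$ is low and beneath a high device of $Z_t$. Then $x'_t(u)\le c_u^2/K$, so these types contribute at most 1.

The usage is therefore at most 4.

*Weights.* Put $\omega_u=\sum_tg_t(u)/|g_t|$ and $\delta=1/(2K^2)$. Then $W\le Kh$. If $\omega(Y)\le\delta$, the servers beneath $Y$ carry at most $\delta|g_t|$ of $g_t$, and hence at most that much of $x'_t$. Move this part of $x'_t$ to the other servers in proportion to $g_t$. The added flow is at most $2\delta g_t$, so the usage grows by at most $2\delta K^2=1$. ∎

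### D. Correlated Demands

With correlations, a VM has no intrinsic volume. We instead obtain types from the cut condition and repair the placement locally.

**Lemma 9.** *There are weights, depending only on the simplified tree, for which every feasible list with nonnegative covariances satisfies the hypothesis of Lemma 6 with $\gamma=2$ and $W/\delta\le h(4K^2h)^h$.*

*Proof:* Let $f_t(u)$ be the maximum flow to eligible servers within the subtree of $u$, under the capacities $\kappa_t$. For an internal device $z$, let $G_t(z)$ be the sum of $f_t$ over its children. Thus $f_t(z)=\min(\kappa_t(z),G_t(z))$.

Give the root weight 1. For a child $u$ of $z$, put $\omega_u=\omega_z\sum_tf_t(u)/G_t(z)$, with $0/0=0$. Then $W\le hK^h$. Set $\varepsilon=1/(4Kh)$ and $\delta=\varepsilon^h$.

Let $\omega(Y)\le\delta$. Working upwards, call $z$ *dead* if $z\in Y$, or if for some $t$ the sum of $f_t$ over its dead children exceeds $\varepsilon G_t(z)$. In the second case those children have total weight more than $\varepsilon\omega_z$. By induction, a dead root would imply $\omega(Y)\ge\varepsilon^{h-1}>\delta$. So the root is alive.

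Fix a feasible placement and a topmost dead device $u$. The VMs of size class $\theta$ in $S_u$ lie on servers of capacity at least $\theta$. Apply Lemma 1 to these VMs and to the subtree joining $u$ to such servers. For each power of two $\lambda\in[1,\Delta]$, we get a set $P_\lambda$ with $N(P_\lambda)\le f_{(\theta,\lambda)}(u)/\lambda$, whose complement among these VMs has $Q\le f_{(\theta,\lambda)}(u)$. By (3), we may take $P_1$ to contain all of them.

Give each of these VMs the type $(\theta,\lambda)$ with the largest $\lambda$ such that it lies in $P_\lambda$. The VMs of type $t=(\theta,\lambda)$ in $S_u$ then satisfy
$$N\le f_t(u)/\lambda,\qquad Q\le2f_t(u). \tag{11}$$
For $\lambda<\Delta$, the second bound holds because they lie outside $P_{2\lambda}$ and $f_{(\theta,2\lambda)}\le2f_t$. For $\lambda=\Delta$, it follows from (3).

Reroute each such VM as follows. It follows its old path to the parent $z$ of $u$. From there it repeatedly moves to a living child chosen with probability proportional to $f_t$. This walk ends at an eligible server and avoids $Y$. Since $f_t\le G_t$ at internal devices, it reaches a device $v$ strictly beneath $z$ with probability at most
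$$(1-\varepsilon)^{-h}\frac{f_t(v)}{G_t(z)}\le\frac{2\kappa_t(v)}{G_t(z)}.$$
Because $z$ is alive, (11) shows that all VMs of type $t$ rerouted at $z$ together have $N\le\varepsilon G_t(z)/\lambda$ and $Q\le2\varepsilon G_t(z)$. At $v$, they add at most $2\varepsilon c_v$ and $4\varepsilon c_v^2$ to the two left sides of (9). At most $Kh$ pairs $(t,z)$ affect $v$, so the width is at most 2. ∎

**Theorem 3.** *For trees with $m\ge4$ servers, arbitrary capacities and arbitrary VM sizes, there are deterministic online algorithms with congestion*

- *$O(\log\log m)\cdot OPT$ for independent Gaussian demands, at any depth;*
- *$O(h\log\log m)\cdot OPT$ for jointly Gaussian demands with nonnegative covariances, at depth $h$.*

*Proof:* Maintain a guess for $OPT$, initially the optimal congestion of the first VM. Multiply the capacities by the guess and simplify the tree. Run Algorithm 3 with the weights of Lemma 8 or Lemma 9. If it fails, double the guess and start a new run with the current VM, ignoring those already placed.

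By Lemma 6, a run fails only if its guess is below $OPT$. The guesses therefore sum to at most $4\,OPT$. In the simplified tree $Kh=O(\log^3m)$. So each run has congestion $O(\log\log m)$, respectively $O(h\log\log m)$, times its guess. Subadditivity of $q$ completes the proof. ∎

## VII. Extension to Multi-Path Networks

Fat-tree and Clos networks offer several routes to a server. We model them by an acyclic directed graph of devices with one gateway. Each VM receives a server and a single path from the gateway to that server.

**Theorem 4.** *Assume nonnegative covariances and (1). If every path from the gateway to a server has at most $h\ge2$ devices, a deterministic online algorithm places every feasible list with congestion $O(\log^2h)$.*

*Proof:* Lemmas 1, 3 and 4 do not use the tree structure. Decompose the integral flows $F_k$ from the proof of Lemma 5 into unit paths, which now serve as tokens.

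Let $\tau=1+\lceil\log_6h\rceil$. Define blocking as before, but sum only over $j\equiv k\pmod\tau$. Delete the tokens that meet a blocked device. In the two estimates of Lemma 5, sum over all blocked devices and use $\sum_uF_j(u)\le hB_j$. Since $6^\tau-1\ge5h$, the losses are still at most $B_k/25$ and $B_k/5$. Thus $|F'_k|\ge B_k/4$, and (8) holds with $2\tau c_u$ on the right.

For class $k$, run Algorithm 3 on the devices with $F'_k(u)\ge1$, with the remaining tokens as the allowed paths. Use the capacities and weights
$$c^{(k)}_u=F'_k(u)/\lambda_k+\sqrt{F'_k(u)}\ge1,\qquad\omega_u=F'_k(u)/|F'_k|,$$
and take $\delta=1/2$. Then $W\le h$.

If $\omega(Y)\le1/2$, at least half of the tokens avoid $Y$. The uniform distribution on these tokens uses $u$ with probability at most $8F'_k(u)/B_k$. By (7), it has width 144. Lemma 6 shows that class $k$ puts load $O(\log h)\,c_u^{(k)}$ on $u$. Finally, $\sum_kc_u^{(k)}\le4\tau c_u$. ∎

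## VIII. Lower Bounds

A bursty VM needs a large server in order to fit, and a large switch in order to pool its variance. We build a network in which these two requirements pull in opposite directions.

**Theorem 5.** *Fix $\alpha\in(0,1/2)$. For every large $m$, there is a tree of depth three with at most $m$ servers on which every randomized online algorithm has competitive ratio $\Omega(\log\log m)$ for congestion, even with independent Gaussian demands.*

*Proof:* Let $d\ge2$, $G=2^d$ and $M=2G^3$. The root imposes no limit. Beneath it are $G$ groups of racks. Group $k$ has $M^{G-k}$ racks. Each has a switch of capacity $a_k=M^{G+k}$ and $M^{4k}$ servers of capacity $e_k=M^{G-k}$. The switch capacities of every group sum to $A=M^{2G}$. There are at most $GM^{4G}$ servers, so we can take $d=\Omega(\log\log m)$.

For an interval $[l,r]$ of groups, a VM of *kind* $[l,r]$ has $\beta\sigma=e_r$ and $\mu=e_r^2/a_l$. A *unit* consists of $Aa_l/e_r^2$ independent VMs of this kind, so its total mean is $A$.

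One unit fits in any group $k\in[l,r]$ with congestion 2. Divide it equally among the racks. Each rack gets $a_ka_l/e_r^2$ VMs, with mean $a_k$ and $\beta^2\sigma^2=a_ka_l\le a_k^2$. Put at most $(e_k/e_r)^2$ VMs on each server. This gives $q\le2e_k$ there and provides $a_k^2/e_r^2$ places per rack, which is enough.

Let $I_0=[1,G]$, and let $I_{j+1}$ be a uniformly random half of $I_j$. For $j=0,\dots,d-1$, batch $j$ consists of $|I_j|/2$ units of kind $I_j$. Placing one unit in each group of $I_j\setminus I_{j+1}$ shows that $OPT\le2$.

Fix a deterministic algorithm and let $\rho$ be its final congestion. Let $y_j$ be the total mean of batch $j$ that it places in the groups of $I_j=[l,r]$. Suppose $\rho\le d$.

- No VM of the batch is in a group $k>r$, since it alone would cause congestion at least $M>d$.
- In a group $k<l$, the switches limit the sum of $\beta^2\sigma_i^2$ to $d^2Aa_k$. The batch therefore has mean at most $d^2Aa_k/a_l\le d^2A/M$ there.

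At most $Gd^2A/M\le A/2$ of the mean of the batch lies outside $I_j$. As $|I_j|\ge2$, we get $y_j\ge A|I_j|/4$ whenever $\rho\le d$.

The placement of batch $j$ depends only on $I_0,\dots,I_j$. Given these, the single group in $I_d$ is uniform in $I_j$. The total mean in any group is at most $\rho A$. With $p=\Pr[\rho\le d]$, it follows that
$$A\,\mathbb E\rho\ge\sum_j\frac{\mathbb Ey_j}{|I_j|}\ge\frac{pdA}{4}.$$
Also $\mathbb E\rho\ge(1-p)d$. Hence $\mathbb E\rho\ge d/5$, and Yao's principle gives ratio at least $d/10$. ∎

This instance has $\beta\sigma_i$ much larger than $\mu_i$. It depends on $\beta$ and $\sigma_i$ only through their product. For sufficiently small $\alpha$, it therefore also has $\sigma_i\ll\mu_i$, as assumed in [1].

We close by showing that the assumption on covariances cannot be dropped from Theorem 1.

**Proposition 1.** *Allow negative covariances, and take an even number $m$ of unit servers with no other limits. For every deterministic algorithm, there is a list satisfying (1), with every prefix feasible, on which the congestion reaches $\sqrt m/2$.*

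*Proof:* In each round, release $m$ fresh independent VMs with mean 0 and $\beta^2\sigma^2=1/2$. If more than $m/2$ share a server, that server has $q\ge\sqrt m/2$ and we stop. Otherwise pair them so that partners are on different servers. For each pair $a,b$, release a VM with demand $-(X_a+X_b)$.

In each triple, one of $a,b$ shares its server with neither of the other two members. Different triples are independent, so each adds at least $1/2$ to the sum of $q^2$ over the servers. After $m$ rounds this sum is at least $m^2/4$, and some server has $q\ge\sqrt m/2$.

Offline, put each triple of a round on its own server. Completed triples sum to zero, so every prefix is feasible. ∎

## IX. Conclusion

We studied online consolidation of Gaussian demands with a chance constraint on every device of a tree. If covariances are nonnegative and every VM fits on every device, enforcing all levels together costs only an absolute constant factor, in either capacity or number of pods. Without the fit assumption, the optimal competitive ratio for congestion is $\Theta(\log\log m)$. This holds for independent demands over trees of unrestricted depth, and for nonnegatively correlated demands at each fixed depth of at least three.

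We have not determined whether the factor $h$ in Theorem 3 is needed for correlated demands. It also remains open how far the constants in Theorems 1 and 2 can be reduced.
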